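# Sign-Separated Error Bounds for Q-Learning by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum in the Q-learning update treats overestimates and underestimates differently. Lee (2026b) quantified this for constant step sizes: up to a noise floor, the negative part of the error is bounded at the spectral-radius rate of one optimal policy, and the positive part at the joint-spectral-radius rate of all policies. We derive both bounds from one short induction on the exponential moments of the individual coordinates. The proof uses no noise-driven comparison system, reference filter or convolution estimate. It also sharpens both bounds. The polynomial transient in the positive bound disappears, and the noise floors become logarithmic in the size of the table and independent of the sampling distribution.

## 1 Introduction

Q-learning (Watkins and Dayan 1992) estimates optimal action values by repeatedly maximizing over its own noisy estimates, which favors entries that happen to be too large (Thrun and Schwartz 1993; van Hasselt 2010). Building on the switching-system view of the algorithm (Lee and He 2020; Lee, Hu, and He 2023; Lee 2026a), Lee (2026b, Theorems 13 and 15) expressed this asymmetry as two finite-time bounds, one for each sign of the error. This paper gives a simpler proof of that pair of theorems.

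The difficulty is that the active policy depends on the noise. When the error recursion is unrolled, each noise increment is multiplied by matrices selected after it was observed, so martingale estimates do not apply directly. Lee (2026b) encloses the error between two noise-driven comparison systems and bounds the second moment of a fixed-policy filter. Following Lee (2026a), the upper system is then compared with such a filter and split into four pieces, two of which require convolution estimates. The elementary analysis of general contractions by Chandak (2026) also works through a noise filter, and its rates are expressed through the contraction factor.

We never unroll the noise. We subtract the transient from the error and check that a constant bound on the log-exponential moment of each coordinate survives one update. Choosing among $m$ actions raises this quantity by at most $\log m$, however the choice depends on the past, and discounting absorbs the increase. The negative bound is the case $m=1$, and the positive bound is the case $m=|\mathcal A|$.

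The ingredients are known. Lemma 2 consists of the usual comparison with optimal and greedy policies, found in the switching-system papers above, and the boundedness of the iterates (Gosavi 2006). The $\log m$ estimate is the standard maximal inequality (Boucheron, Lugosi, and Massart 2013, Section 2.5). Recursive bounds on exponential moments are used by Harvey et al. (2019) for scalar processes and by Chen, Maguluri, and Zubeldia (2023) for a smoothed norm. Bonnerjee and Ramdas (2026) use coordinatewise quadratic recursions for Q-learning. Noise terms logarithmic in the table size appear in the high-probability analyses of Li et al. (2022) and Peng (2026), with different transients. For zero initialization, the latter has better dependence on $1-\gamma$ than our positive bound. Our contribution is the induction in Lemma 3, which handles the adaptive policy directly and preserves both switching rates.

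## 2 Preliminaries

### 2.1 Notation

Inequalities between vectors, and the operations $x^+=\max\{x,0\}$ and $x^-=(-x)^+$, act coordinate by coordinate. Every random variable below takes finitely many values, so all expectations exist. For a real random variable $X$, put
$$\Lambda(X):=\log\mathbb E\exp X .$$
This functional is monotone, and $\mathbb EX\le\Lambda(X)$ by Jensen's inequality. For constants $c_j\ge0$ with $\sum_jc_j\le1$,
$$\Lambda\Big(\sum_jc_jX_j\Big)\le\sum_jc_j\Lambda(X_j).\tag{1}$$
This is Hölder's inequality, with the unused weight placed on the zero variable. Bounding a maximum of exponentials by their sum gives
$$\Lambda\Big(\max_{1\le j\le m}X_j\Big)\le\max_{1\le j\le m}\Lambda(X_j)+\log m.\tag{2}$$
Neither inequality requires independence.

### 2.2 Switching Systems

A finite family $\mathcal H$ of square matrices has joint spectral radius
$$\rho(\mathcal H):=\lim_{k\to\infty}\max_{A_j\in\mathcal H}\|A_{k-1}\cdots A_0\|_\infty^{1/k},$$
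which for a single matrix is its spectral radius. For $\beta>\rho(\mathcal H)$, let
$$K_\beta(\mathcal H):=\sup_{k\ge0}\ \beta^{-k}\max_{A_j\in\mathcal H}\|A_{k-1}\cdots A_0\|_\infty,$$
with the empty product equal to $I$. The supremum is finite because its terms are at most one for large $k$.

### 2.3 Markov Decision Processes

Fix finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $P(s'\mid s,a)$, rewards $r(s,a,s')$ and a discount factor $\gamma\in(0,1)$. Write $n:=|\mathcal S||\mathcal A|$ and $R_{\max}:=\max|r|$, and let $R(s,a)$ be the mean reward. We regard Q-tables as vectors in $\mathbb R^n$ indexed by pairs $i=(s,a)$, and $P$ as an $n\times|\mathcal S|$ matrix.

With $V_Q(s):=\max_aQ(s,a)$, the optimal table $Q^*$ is the fixed point of $F(Q):=R+\gamma PV_Q$. Set $V^*:=V_{Q^*}$.

### 2.4 Definitions

Let $\Theta$ be the set of policies $\pi:\mathcal S\to\mathcal A$, and define $(\Pi^\pi Q)(s):=Q(s,\pi(s))$. Then $\Pi^\pi Q\le V_Q$, and $\pi$ is *greedy* for $Q$ if equality holds. We write $\pi_Q$ for the greedy policy given by a fixed tie-breaking rule. The set $\Theta^*$ of optimal policies consists of those greedy for $Q^*$.

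### 2.5 Q-Learning

The samples $(s_k,a_k,s_k')$ are i.i.d., with $(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot\mid s_k,a_k)$. Step $k$ changes only the sampled entry:
$$Q_{k+1}(s_k,a_k)=(1-\alpha)Q_k(s_k,a_k)+\alpha\big(r(s_k,a_k,s_k')+\gamma V_{Q_k}(s_k')\big).\tag{3}$$
The error is $e_k:=Q_k-Q^*$. Let $\mathcal F_k$ be generated by the samples before step $k$, and write $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_k]$. We work throughout under the hypotheses of Lee (2026b).

**Assumption 1.** Every $d(i)$ is positive, $0<\alpha<1$, and $Q_0$ is deterministic.

Let $D:=\operatorname{diag}(d)$, and let $d_{\min}$ and $d_{\max}$ be the extreme values of $d$. A policy $\pi$ defines the nonnegative matrix $\mathbf A_\pi:=I-\alpha D+\alpha\gamma DP\Pi^\pi$. In coordinates, with $\eta=\alpha d(i)\in(0,1)$,
$$(\mathbf A_\pi y)(i)=(1-\eta)\,y(i)+\eta\gamma\sum_{s'}P(s'\mid i)\,y(s',\pi(s')).\tag{4}$$

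Let $\pi_-^\star$ minimize $\rho(\mathbf A_\pi)$ over $\Theta^*$, and set
$$\mathbf A_-^\star:=\mathbf A_{\pi_-^\star},\qquad\rho_-^\star:=\rho(\mathbf A_-^\star),\qquad\mathcal M_\alpha:=\{\mathbf A_\pi:\pi\in\Theta\},\qquad\rho_+:=\rho(\mathcal M_\alpha).$$
The row sums in (4) give $\rho_-^\star\le\rho_+\le1-\alpha d_{\min}(1-\gamma)<1$. Finally, put
$$M:=\max\Big\{\|Q_0\|_\infty,\frac{R_{\max}}{1-\gamma}\Big\},\qquad B:=R_{\max}+(1+\gamma)M,\qquad C:=\big(1+\log(n+1)\big)B.$$

## 3 Stochastic Q-Learning and Sign-Separated Analysis

We need two standard facts about a single update, one on its mean and one on its size.

**Lemma 2.** *For every $k\ge0$, every $\pi\in\Theta^*$ and every pair $i$,*
$$\mathbf A_\pi e_k\le\mathbb E_ke_{k+1}\le\mathbf A_{\pi_{Q_k}}e_k,\tag{5}$$
$$|e_{k+1}(i)-e_k(i)|\le\alpha B\,\mathbf 1\{(s_k,a_k)=i\}.\tag{6}$$

*Proof.* Averaging (3) and using $F(Q^*)=Q^*$ gives
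$$\mathbb E_ke_{k+1}=e_k+\alpha D\big(F(Q_k)-Q_k\big)=(I-\alpha D)e_k+\alpha\gamma DP(V_{Q_k}-V^*).$$
Since $\pi$ is greedy for $Q^*$ and $\pi_{Q_k}$ is greedy for $Q_k$, we have $\Pi^\pi e_k\le V_{Q_k}-V^*\le\Pi^{\pi_{Q_k}}e_k$. This proves (5).

Because $R_{\max}+\gamma M\le M$, the convex combination (3) preserves the bound $\|Q_k\|_\infty\le M$. The sampled entry therefore moves by at most $\alpha(R_{\max}+\gamma M+M)=\alpha B$. ∎

### 3.1 One Estimate for Both Signs

**Lemma 3.** *Let $(x_k)$ be either $(e_k)$ or $(-e_k)$. Suppose that*
$$\mathbb E_kx_{k+1}\le\mathbf A_{\pi_k}x_k\qquad(k\ge0),$$
*where $\pi_k\in\Theta$ is $\mathcal F_k$-measurable and each random action $\pi_k(s)$ has at most $m$ possible values. Put $z_k:=\mathbf A_{\pi_{k-1}}\cdots\mathbf A_{\pi_0}x_0^+$. Then, for all $\theta\in(0,1]$ and $k\ge0$,*
$$\mathbb E\|x_k^+\|_\infty\le\mathbb E\|z_k\|_\infty+\frac{B\sqrt\alpha}{\theta}\left(\frac{\theta^2+\gamma\log m}{1-\gamma}+\log(n+1)\right).\tag{7}$$

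*Proof.* If $B=0$, then $Q_k=Q^*=0$ and there is nothing to prove. Otherwise set
$$\sigma:=\frac{B\sqrt\alpha}{\theta},\qquad y_k:=\frac{x_k-z_k}{\sigma},\qquad L:=\frac{\theta^2+\gamma\log m}{1-\gamma}.$$
We show by induction on $k$ that
$$\Lambda(y_k(i))\le L\qquad\text{for every }i.\tag{8}$$
This holds at $k=0$ because $y_0\le0$.

Assume (8) at time $k$. Fix $i$, and let $\eta:=\alpha d(i)$ and $\xi:=(x_{k+1}(i)-x_k(i))/\sigma$. By (6), $|\xi|\le\theta\sqrt\alpha\le1$ and $\mathbb E_k\xi^2\le\eta\theta^2$. Since $\exp t\le1+t+t^2$ on $[-1,1]$,
$$\mathbb E_k\exp\xi\le1+\mathbb E_k\xi+\eta\theta^2\le\exp(\mathbb E_k\xi+\eta\theta^2).$$
The vector $z_{k+1}=\mathbf A_{\pi_k}z_k$ is $\mathcal F_k$-measurable, and hence so is $y_{k+1}(i)-\xi$. Multiplying by $\exp(y_{k+1}(i)-\xi)$ and using the hypothesis gives
$$\mathbb E_k\exp y_{k+1}(i)\le\exp\big(\mathbb E_ky_{k+1}(i)+\eta\theta^2\big)\le\exp\big((\mathbf A_{\pi_k}y_k)(i)+\eta\theta^2\big).$$
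Take expectations and logarithms, and apply (1) with the deterministic weights in (4):
$$\begin{aligned}
\Lambda(y_{k+1}(i))&\le\eta\theta^2+(1-\eta)\Lambda(y_k(i))+\eta\gamma\sum_{s'}P(s'\mid i)\,\Lambda\big(y_k(s',\pi_k(s'))\big)\\
&\le\eta\theta^2+(1-\eta)L+\eta\gamma(L+\log m)\\
&=L.
\end{aligned}$$
The second line uses (2) and (8), as $y_k(s',\pi_k(s'))$ is bounded by the maximum of at most $m$ fixed coordinates of $y_k$. This completes the induction.

Finally, $\|y_k^+\|_\infty$ is the maximum of zero and the $n$ coordinates of $y_k$. Jensen's inequality, (2) and (8) give $\mathbb E\|y_k^+\|_\infty\le L+\log(n+1)$. Since $\|x_k^+\|_\infty\le\|z_k\|_\infty+\sigma\|y_k^+\|_\infty$, (7) follows. ∎

### 3.2 Finite-Time Rates for Sign-Separated Components

Each side of (5) now yields one theorem.

**Theorem 4 (negative part).** *Let $\varepsilon>0$, $\beta_-:=\rho_-^\star+\varepsilon$ and $K_-:=K_{\beta_-}(\{\mathbf A_-^\star\})$. For all $k\ge0$,*
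$$\mathbb E\|e_k^-\|_\infty\le K_-\beta_-^k\|e_0^-\|_\infty+C\sqrt{\frac{\alpha}{1-\gamma}}.$$

*Proof.* By the left side of (5), Lemma 3 applies with $x_k=-e_k$, $\pi_k=\pi_-^\star$ and $m=1$. The definition of $K_-$ gives $\|z_k\|_\infty\le K_-\beta_-^k\|e_0^-\|_\infty$. Take $\theta=\sqrt{1-\gamma}$. ∎

**Corollary 5.** *The same bound holds for $\mathbb E\operatorname{dist}_\infty(e_k,\mathbb R_+^n)$.*

*Proof.* A nearest point of the nonnegative orthant is $e_k^+$, at distance $\|e_k^-\|_\infty$. ∎

**Theorem 6 (positive part).** *Let $\varepsilon>0$, $\beta_+:=\rho_++\varepsilon$ and $K_+:=K_{\beta_+}(\mathcal M_\alpha)$. For all $k\ge0$,*
$$\mathbb E\|e_k^+\|_\infty\le K_+\beta_+^k\|e_0^+\|_\infty+\frac{C\sqrt\alpha}{1-\gamma}.$$

*Proof.* By the right side of (5), Lemma 3 applies with $x_k=e_k$, $\pi_k=\pi_{Q_k}$ and $m=|\mathcal A|$. On every sample path, $\|z_k\|_\infty\le K_+\beta_+^k\|e_0^+\|_\infty$. Take $\theta=1$ and use $\log|\mathcal A|\le\log(n+1)$. ∎

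For all admissible parameters, these bounds are term by term at most those of Lee (2026b, Theorem 13, Corollary 14 and Theorem 15). Appendix B compares the constants.

The freedom to select actions enters the proof in two places. It lets $z_k$ use products of different matrices, which separates the two rates. It also contributes $\gamma\log m$ to $L$, which separates the two noise floors. Both separations concern upper bounds, and we do not claim that the floors are optimal.

## 4 Example

The transient in Theorem 6 can be exact, as the instance in Lee (2026b, Example 17) shows.

**Example 7.** Take one state, two actions, zero rewards, $\gamma=0.9$, $d=(0.9,0.1)$ and $e_0=(-20,1)^\top$. Both policies are optimal, and
$$\mathbf A_{\pi_1}=\begin{bmatrix}1-0.09\alpha&0\\0.09\alpha&1-0.1\alpha\end{bmatrix},\qquad\mathbf A_{\pi_2}=\begin{bmatrix}1-0.9\alpha&0.81\alpha\\0&1-0.01\alpha\end{bmatrix}.$$
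Each matrix has infinity norm $1-0.01\alpha$, which is also an eigenvalue of the second. Hence $\rho_+=1-0.01\alpha$ and $K_+=1$ for every $\varepsilon$, whereas $\rho_-^\star=1-0.09\alpha$.

The left side of (5) with $\pi=\pi_2$ gives $\mathbb Ee_k(1,2)\ge(1-0.01\alpha)^k$. Also $C=38(1+\log3)<80$. Letting $\varepsilon\downarrow0$ in Theorem 6, we obtain for the stochastic algorithm
$$(1-0.01\alpha)^k\le\mathbb E\|e_k^+\|_\infty\le(1-0.01\alpha)^k+800\sqrt\alpha.$$
The gap between the two sides vanishes uniformly in $k$ as $\alpha\downarrow0$.

## 5 Conclusion

Both sign-separated bounds follow from the invariant (8). Because it is checked one update at a time, the dependence of the greedy policy on past noise costs only a $\log|\mathcal A|$ term, and no auxiliary noise filter is needed. The transient remains a single matrix product, to which the spectral and joint spectral radii apply directly.

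## Appendix A: Deterministic Q-Learning

For the noise-free recursion $Q_{k+1}=Q_k+\alpha D(F(Q_k)-Q_k)$, the proof of (5) applies with $\mathbb E_k$ removed. With the choices made in the proofs of Theorems 4 and 6, it gives $x_{k+1}\le\mathbf A_{\pi_k}x_k$. The matrices are nonnegative, so $x_k\le z_k$ by induction, and
$$\|e_k^\pm\|_\infty\le K_\pm\beta_\pm^k\|e_0^\pm\|_\infty.$$
These are the deterministic bounds of Lee (2026b), obtained by essentially the same argument as there.

## Appendix B: Restated Stochastic Finite-Time Bounds

The noise constant of Lee (2026b) is $W_{\max}=(1+\sqrt n)^2B^2$. With
$$N:=n\sqrt{\frac{\alpha W_{\max}}{d_{\min}(1-\gamma)}},$$
Theorems 13 and 15 of that paper assert, under Assumption 1 and for $\beta_\pm<1$, that
$$\mathbb E\|e_k^-\|_\infty\le K_-\beta_-^k\|e_0\|_\infty+N,\tag{9}$$
$$\mathbb E\|e_k^+\|_\infty\le\big(K_+\beta_+^k+2\alpha\gamma d_{\max}K_+^2k\beta_+^{k-1}\big)\|e_0\|_\infty+\Big(1+\frac{2\gamma d_{\max}}{d_{\min}(1-\gamma)}\Big)N.\tag{10}$$

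We have $C\le(1+n)B\le n\sqrt{W_{\max}}$ and $d_{\min}\le1$. Therefore
$$C\sqrt{\frac{\alpha}{1-\gamma}}\le N,\qquad\frac{C\sqrt\alpha}{1-\gamma}\le\frac{N}{1-\gamma}=\Big(1+\frac{\gamma}{1-\gamma}\Big)N.$$
Since $\|e_0^\pm\|_\infty\le\|e_0\|_\infty$ and $d_{\min}\le d_{\max}$, Theorem 4 implies (9). Likewise Theorem 6 implies (10), even with the term containing $k\beta_+^{k-1}$ deleted. ∎
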